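# No Dead Ends for Threshold-Based Auto-labeling with Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-based auto-labeling (TBAL) works in rounds. Each round labels the points on which a model is confident and passes the rest on. The error bound of Vishwakarma, Lin, Sala and Vinayak assumes that every round covers at least a fraction $p_0$ of the remaining region. We ask when such a constant exists. We prove that linear models can supply one, however misspecified they are, if the features are log-concave and the label changes a bounded number of times along each line. The constant depends only on that number, the dimension and the error tolerance $\epsilon$, and no choice made in earlier rounds can reduce it. It is polynomial in $\epsilon$ for piecewise convex labelings of a convex body. In general it can be very small: exponentially small in $1/\epsilon$ for XOR with Laplace features, and doubly exponentially small for some labelings of $\mathbb R^3$.

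## 1 Introduction

A TBAL system trains a model, chooses a confidence threshold, and accepts the model's labels above the threshold. It then repeats on the remaining data. Vishwakarma et al. (2023) observed that this can succeed with a very poor model class. Their linear classifiers label almost all of the Circles and XOR datasets, although no linear classifier fits either one.

Their theory does not explain this. Their Theorem 3.2 assumes that each round covers at least a fraction $p_0$ of the region left by earlier rounds, and its error bound grows with $1/p_0$. The constant remains unspecified even in their realizable linear example. There is reason to doubt that it exists. Every round removes points that are easy for the model class, so the remaining region might eventually have no easy part.

> **Goal.** Decide whether a misspecified linear model can always label a fixed fraction of the remaining region accurately, whatever happened in earlier rounds.

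**Our Contributions.**

- We prove that it can, for **every log-concave distribution and every labeling with boundedly many changes along lines** (Theorem 3.2). A version of TBAL then labels a pool of $N$ points in $O(\log N)$ rounds and meets the tolerance in each round (Corollary 3.3).
- We give a polynomial bound for uniform distributions and labelings built from convex sets (Theorem 3.4).
- We show that the polynomial bound fails if either of these assumptions is relaxed to that of Theorem 3.2. Neither assumption of Theorem 3.2 can be dropped (Section 4).

There are **two lessons**. With a positive tolerance, linear TBAL never has to undo a round or plan ahead. However, the accurate regions can be so rare that a validation set needs exponentially many points to meet one.

## 2 Threshold-Based Auto-Labeling with Linear Rules

### 2.1 Problem Setup

**Notation.** Features have distribution $P$ on $\mathbb R^d$. Labels are given by a Borel function $f:\mathbb R^d\to\mathcal Y$, with $\mathcal Y$ finite. A distribution is *log-concave* if it has a log-concave density. The tolerance is $\epsilon\in(0,1/2]$.

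**Linear Rules.** A *rule* is a pair $(H,y)$, where $H$ is a closed half-space or $\mathbb R^d$. It gives the label $y$ to the points of $H$, that is, to the points whose affine confidence score passes a threshold. Under a distribution $\mu$, its *coverage* is $\mu(H)$ and its *error* is $\mu(f\ne y\mid H)$.

After any sequence of rules, the remaining region is convex. We therefore define

$$p(\mu,f,\epsilon)=\sup\{\mu(H):\ \mu(H\cap\{f\ne y\})\le\epsilon\,\mu(H)\text{ for some }y\},$$

$$p_0(P,f,\epsilon)=\inf\{p(P(\cdot\mid K),f,\epsilon):\ K\text{ convex},\ P(K)>0\}.$$

Thus $p_0$ is a coverage that is available after every possible history.

The classifier $\operatorname{sign}(w\cdot x+b)$ with confidence $|w\cdot x+b|$ applies two rules at once. Our positive results use only one of them, as class-specific thresholds allow. Vishwakarma et al. use such thresholds in their experiments. Our upper bounds on coverage extend to a shared threshold. Indeed, if two disjoint rules have pooled error at most $\epsilon$, the heavier one has error at most $2\epsilon$, so together they cover at most $2p(\mu,f,2\epsilon)$.

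### 2.2 Description of the algorithm

> **Algorithm 1: TBAL with coverage-maximizing training**
>
> **Input:** an ordered pool of $N$ points, a tolerance $\epsilon$, a batch size $n$.
>
> While unlabeled points remain:
>
> 1. Obtain human labels for the first $n$ unlabeled points. If fewer remain, label them all and stop.
> 2. Among rules with error at most $\epsilon/2$ on this batch, choose one that covers the most batch points.
> 3. Apply this rule to the unlabeled points.

The original algorithm trains by minimizing overall error. Step 2 instead maximizes coverage. One batch serves for both training and validation, which uniform convergence over half-spaces permits.

### 2.3 Comparison between Zero and Positive Tolerance

The obvious approach is to cut off a small corner of the remaining region. This fails when the corners lie on the class boundary.

Consider the XOR labeling $f(x)=\mathbf 1(x_1x_2>0)$ and the uniform distribution on $\{|x_1|+|x_2|\le1\}$. Every rule with positive coverage contains a neighborhood of a vertex, and hence both labels. So at zero tolerance this region is a dead end. At positive tolerance we can remove a sliver that runs along most of one edge. Our task is to find a replacement for this sliver in every convex region, with a uniform bound on its mass.

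## 3 Theoretical Analysis

We measure the complexity of a labeling by its restrictions to lines.

**Definition 3.1 (Crossing Number).** The *crossing number* of $f$ is the supremum of all $D$ for which some line contains points $x_0,\dots,x_D$, in this order, with $f(x_{j-1})\ne f(x_j)$ for all $j$.

The crossing number is at most $2J$ if $f$ is determined by membership in $J$ convex sets. The same bound holds if $f$ is determined by the signs of polynomials whose degrees sum to $J$. For a fixed network architecture built from arithmetic, comparisons and exponentials, it is bounded uniformly over the weights, by o-minimality (Wilkie, 1996). This includes ReLU, sigmoid and softmax networks.

Write $\exp^{(j)}$ for the $j$-fold iterated exponential.

**Theorem 3.2 (Coverage of Every Round).** *For every $d$ there is a constant $C_d$ with the following property. If $P$ is log-concave on $\mathbb R^d$ and $f$ has crossing number at most $D$, where $D\ge1$, then*

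$$p_0(P,f,\epsilon)\ \ge\ \frac1{\exp^{(3d)}(C_dD/\epsilon^2)}.$$

**Discussion.** The theorem assumes no margin, no smoothness of the class boundary, and no bound on the number of classes. The labelings need not form a VC class, since they include all convex sets. If the density of $P$ lies between $\varphi$ and $\kappa\varphi$ for a log-concave $\varphi$, all conditional probabilities change by a factor of at most $\kappa$. The bound then holds with $\epsilon/\kappa$ in place of $\epsilon$ and an extra factor $1/\kappa$.

The proof works with exponential tilts of the remaining distribution. A tilt is a mixture of restrictions to half-spaces, so a nearly monochromatic tilt gives an accurate rule. Moreover, a tilt of a tilt is again a tilt. The main step finds a tilt under which the label almost does not depend on the last coordinate. We then discard that coordinate and repeat.

**Corollary 3.3 (Rounds and Human Labels).** *Let the pool be i.i.d. from $P$, let $0<p<p_0(P,f,\epsilon/4)$, and let $\delta\in(0,1)$. For a suitable absolute constant $C$, set*

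$$k=\Big\lceil\frac2p\log\frac{3N}\delta\Big\rceil,\qquad n=\Big\lceil\frac{C\,(d+\log(k/\delta))}{\epsilon^2p^2}\Big\rceil.$$

*With probability at least $1-\delta$, Algorithm 1 satisfies all of the following.*

1. *It labels the entire pool with at most $k$ rounds and $kn$ human labels.*
2. *Every rule has error at most $\epsilon$ and coverage at least $p/2$, under $P$ conditioned on the remaining region.*
3. *At most $\epsilon N_a+\sqrt{N\log(3/\delta)/2}$ of the $N_a$ machine labels are wrong.*

For fixed $d,D,\epsilon,\delta$, Theorem 3.2 thus gives $O(\log N\log\log N)$ human labels, uniformly over $P$ and $f$.

### 3.1 Piecewise Convex Setting

The uniform distribution on a convex body allows a much better bound.

**Theorem 3.4 (Polynomial Coverage).** *Let $P$ be uniform on a convex body in $\mathbb R^d$. If $f$ is determined by membership in $J$ convex sets, then*

$$p_0(P,f,\epsilon)\ \ge\ \Big(\frac{\epsilon}{8d}\Big)^{3d\cdot5^J}.$$

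This covers concentric circles and XOR. It also covers decision trees, nearest-neighbor classifiers and ReLU networks, whose labels are determined by finitely many half-spaces.

## 4 Limits of the Guarantees

We examine the two assumptions in turn. In this section $c>0$ is an absolute constant and $\epsilon$ is below an absolute constant. All the obstructions occur in the first round.

### 4.1 Role of the Distribution

The *Laplace distribution* on $\mathbb R^d$ has density $2^{-d}e^{-\|x\|_1}$. It is log-concave.

**Proposition 4.1.** *Let $f$ be XOR.*

*(a) Under the Laplace distribution on $\mathbb R^2$, every rule with error at most $\epsilon$ lies in the set $\{\|x\|_1\ge\frac1{8\epsilon}-1\}$. This set has probability at most $e^{-c/\epsilon}$.*

*(b) For every $L>0$ there is a distribution $P_L$ with a density such that $p(P_L,f,\epsilon)\le3/L$.*

The original threshold routine considers only thresholds that have validation points above them. By (a), an i.i.d. validation set of size $o(e^{c/\epsilon})$ misses all accurate rules simultaneously, with probability $1-o(1)$. So the first rule accepted, if there is one, violates the tolerance. This holds for every training method.

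### 4.2 Role of the Labeling

**Proposition 4.2.**

*(a) Let $P$ be uniform on an interval and let $J\ge2$. Some $f$ determined by $J$ intervals has $p(P,f,\epsilon)\le(5\epsilon)^{J-1}$.*

*(b) Let $P$ be uniform on a square. Some $f$ with crossing number at most $16$ has $p(P,f,\epsilon)\le\exp(-c\,\epsilon^{-1/24})$.*

*(c) Let $P$ be Laplace on $\mathbb R^3$. Some $f$ with crossing number at most $96$ has $p(P,f,\epsilon)\le\exp(-\exp(c\,\epsilon^{-1/24}))$.*

By (a), the crossing number must be bounded, and the exponent in Theorem 3.4 must grow with $J$. By (b) and Proposition 4.1(a), the polynomial bound needs both of its assumptions. By (c), any bound in Theorem 3.2 must involve an iterated exponential.

## 5 Related Works

The TBAL model, the constant $p_0$, and the Circles and XOR examples come from Vishwakarma et al. (2023). Later work learns confidence functions for TBAL (Vishwakarma et al., 2024) or certifies the labels of a given model (Candès et al., 2025). We know of no earlier lower bound on $p_0$ for a general class of nonlinear labelings.

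The output of linear TBAL is a decision list (Rivest, 1987). Labeling by successive hyperplanes goes back to Mangasarian (1968). The closest guarantees to ours are those of Blum et al. (1998) and Diakonikolas et al. (2019). They repeatedly classify a noticeable fraction of the remaining distribution by thresholding a linear score. They allow label noise and run in polynomial time, but their target is a half-space.

In selective classification, Gangrade et al. (2021) maximize coverage under one-sided error constraints, as our step 2 does. Huang and Juba (2025) compete with the best homogeneous half-space selector under Gaussian features. Our question is how good the best selector must be.

Our tools come from convex geometry. The use of tilts and of their Riemannian metric follows Klartag (2006) and Eldan and Klartag (2011). Self-concordance of the Cramér transform is due to Bubeck and Eldan (2015). Its sublevel sets play the part that Macbeath regions play in the cap coverings of Bárány and Larman (1988). Pafis (2026) studies such coverings for log-concave measures, and Giannopoulos and Pafis (2026) compare half-spaces with tilts. Giannopoulos and Tziotziou (2025) prove stronger integrability results than our Lemma B.4. Theorem 3.4 uses the cone metric of Thompson (1963). None of these geometric works concerns labelings.

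## 6 Conclusion and Future Work

For log-concave features and bounded crossing number, linear rules can label a fixed fraction of any remaining region accurately. The size of that fraction depends strongly on the distribution and on the labeling.

Our quantitative bounds do not match. In general, the worst value of $1/p_0$ lies between a double exponential and a tower of height $3d$. In Theorem 3.4, the exponent lies between linear and exponential in $J$. We also prove no progress guarantee for training by ordinary error minimization, or for noisy labels.

## References

- I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
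- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- E. Candès, A. Ilyas and T. Zrnic. Probably approximately correct labels. Preprint, 2025.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- R. Eldan and B. Klartag. Approximately Gaussian marginals and the hyperplane conjecture. *Contemp. Math.*, 2011.
- M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.
- A. Gangrade, A. Kag and V. Saligrama. Selective classification via one-sided prediction. *AISTATS*, 2021.
- A. Giannopoulos and M. Pafis. Wet-part doubling for log-concave probability measures. arXiv:2611.29020, 2026.
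- A. Giannopoulos and N. Tziotziou. Moments of the Cramér transform of log-concave probability measures. Preprint, 2025.
- J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.
- B. Klartag. On convex perturbations with a bounded isotropic constant. *GAFA*, 2006.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- O. Mangasarian. Multisurface method of pattern separation. *IEEE Trans. Inf. Theory*, 1968.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.
- R. Rivest. Learning decision lists. *Machine Learning*, 1987.
- C. Rogers and G. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.
- A. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. AMS*, 1963.
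- H. Vishwakarma, H. Lin, F. Sala and R. K. Vinayak. Promises and pitfalls of threshold-based auto-labeling. *NeurIPS*, 2023.
- H. Vishwakarma et al. Pearls from pebbles: improved confidence functions for auto-labeling. *NeurIPS*, 2024.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

# Supplementary Material

Section A fixes notation and states the standard facts we use. Section B.1 proves Theorem 3.2 and then its supporting lemmas. Sections B.2 to B.4 prove the remaining results.

## A Definitions and Notation

### A.1 Basic Definitions

We write $|E|$ for volume, $e$ for the last basis vector, and $\pi:\mathbb R^d\to\mathbb R^{d-1}$ for the map deleting the last coordinate. Lines parallel to $e$ are *vertical*. The space $\mathbb R^0$ is a single point of volume one.

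A *partial labeling* is a Borel map into $\mathcal Y\cup\{\bot\}$. Its crossing number is defined using only points whose label is not $\bot$.

Let $\mu$ be log-concave, and let $\Omega$ be the interior of its support. Put $\Lambda(\theta)=\log\int e^{\theta\cdot x}d\mu$. A *tilt* of $\mu$ is a distribution $e^{\theta\cdot x-\Lambda(\theta)}\mu$ with $\Lambda(\theta)<\infty$. The *Cramér transform* of $\mu$ is

$$F(x)=\sup_\theta\,\big(\theta\cdot x-\Lambda(\theta)\big).$$

Tilts and marginals of log-concave distributions are log-concave.

### A.2 Standard Facts

**(F1) Exponential families** (Barndorff-Nielsen, 1978, Chapter 9). Integrable log-concave functions decay exponentially, so $\{\Lambda<\infty\}$ is open. Consequently each $m\in\Omega$ is the mean of exactly one tilt $\nu_m$. Let $\Sigma_m$ be its covariance. The function $F$ is smooth on $\Omega$, and

$$\nabla^2F(m)=\Sigma_m^{-1},\qquad\log\frac{d\nu_m}{d\mu}(x)=F(m)+\nabla F(m)\cdot(x-m).$$

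It is convex and nonnegative, vanishes at the mean of $\mu$, and is infinite outside $\Omega$. Its sublevel sets are compact. The Cramér transform of $\nu_m$ is

$$F_m(x)=F(x)-F(m)-\nabla F(m)\cdot(x-m).$$

**(F2) Self-concordance.** Put $\|v\|_m^2=v^\top\Sigma_m^{-1}v$. A centered real log-concave variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Taking $Z=\Sigma_m^{-1}v\cdot(X-m)$ with $X\sim\nu_m$ gives $|\nabla^3F(m)[v,v,v]|\le2\|v\|_m^3$. It follows (Nesterov, 2004, Section 4.1) that

$$|\nabla^3F(m)[h,v,v]|\le2\|h\|_m\|v\|_m^2,\qquad F_m(m+v)\le1\ \text{ if }\|v\|_m\le\tfrac12.$$

The *$F$-length* of a path $\gamma$ is $\int\|\dot\gamma\|_\gamma$. By the first inequality, the norm of a fixed vector changes by a factor of at most $e^L$ along a path of $F$-length $L$.

**(F3) Density bounds** (Fradelizi, 1997; Lovász and Vempala, 2007). A log-concave density $\varphi$ with mean $m$ and covariance $\Sigma$ satisfies

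$$\sup\varphi\le e^d\varphi(m),\qquad C^{-1}\le\varphi(m)\sqrt{\det\Sigma}\le C,$$

where $C$ depends only on $d$.

**(F4) Difference bodies** (Rogers and Shephard, 1957). A convex body $E\subset\mathbb R^j$ satisfies $|E-E|\le4^j|E|$.

## B Proofs

### B.1 Proofs for the General Setup

In this subsection, $C$ denotes constants that depend only on $d$.

**Proof of Theorem 3.2.** Let $K$ be convex with $P(K)>0$. Then $\mu=P(\cdot\mid K)$ is log-concave. Apply Lemma B.2 with tolerance $\epsilon/2$, and then Lemma B.1. This gives $p(\mu,f,\epsilon)\ge1/(4M_d(\epsilon/2))$. Enlarging $C_d$ yields the stated bound. ∎

**Lemma B.1 (From Tilts to Rules).** *Let $\rho=w\mu$ be a tilt with $\rho(f=y,\ w\le M)\ge1-\epsilon/2$. Then $p(\mu,f,\epsilon)\ge1/(4M)$.*

*Proof.* Each set $H_s=\{w\ge s\}$ is a half-space, the whole space, or empty. Since $\epsilon\le1/2$,

$$\int_0^M\mu(H_s)\,ds=\int\min(w,M)\,d\mu\ge\rho(w\le M)\ge\tfrac34.$$

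Let $I=\{s\in(0,M]:\mu(H_s)\ge1/(4M)\}$. Then $\int_I\mu(H_s)\,ds\ge1/2$, while

$$\int_I\mu(H_s\cap\{f\ne y\})\,ds\le\rho(f\ne y)\le\epsilon/2.$$

Hence $(H_s,y)$ has error at most $\epsilon$ for some $s\in I$. ∎

**Lemma B.2 (A Nearly Monochromatic Tilt).** *For $d\ge1$, let $M=M_d(\epsilon)=\exp^{(3d)}(C_dD/\epsilon^2)$ with $C_d$ large enough. Let $\mu$ be log-concave on $\mathbb R^d$. Let $f$ be a partial labeling with crossing number at most $D$ and $\mu(f=\bot)\le1/M$. Then some tilt $\rho$ and some $y\in\mathcal Y$ satisfy*

$$\rho\big(f=y,\ d\rho/d\mu\le M\big)\ge1-\epsilon.$$

*Proof.* We use induction on $d$. The statement holds for $d=0$ with $M_0=2$, because the single point must then be labeled.

Let $M'=M_{d-1}(\epsilon/2)$ and $\eta=\epsilon/(6M')$. Let $W=\exp^{(3)}(CD/\eta^2)$ be the constant of Lemma B.3. For $C_d$ large enough, $M'W\le M$. Lemma B.3 therefore applies. It gives a tilt $\nu$ and a partial labeling $g$ of $\mathbb R^{d-1}$, with crossing number at most $D$, such that

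$$G=\{f=g\circ\pi\ne\bot,\ d\nu/d\mu\le W\}$$

has $\nu(G)\ge1-3\eta$.

The marginal $\pi\nu$ gives $\{g=\bot\}$ mass at most $3\eta\le1/M'$. By induction it has a tilt $\rho'=w'\,\pi\nu$ with $\rho'(g=y,\ w'\le M')\ge1-\epsilon/2$ for some $y$.

Set $\rho=(w'\circ\pi)\nu$. This is a tilt of $\mu$, and its marginal is $\rho'$. Moreover,

$$\rho\big(G^c\cap\{w'\circ\pi\le M'\}\big)\le3\eta M'=\epsilon/2.$$

So with $\rho$-probability at least $1-\epsilon$, the events $G$, $g\circ\pi=y$ and $w'\circ\pi\le M'$ all hold. They imply $f=y$ and $d\rho/d\mu\le M'W\le M$. ∎

The next lemma is the main step. It uses Lemmas B.4 and B.5, which do not involve labels and are proved after it.

**Lemma B.3 (Removing One Coordinate).** *Let $0<\eta<1/3$ and $W=\exp^{(3)}(CD/\eta^2)$. Let $\mu$ be log-concave on $\mathbb R^d$. Let $f$ be a partial labeling with crossing number at most $D$ and $\mu(f=\bot)\le1/W$. Then there are a tilt $\nu$ and a partial labeling $g$ of $\mathbb R^{d-1}$, with crossing number at most $D$, such that*

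$$\nu\big(f=g\circ\pi\ne\bot,\ d\nu/d\mu\le W\big)\ge1-3\eta.$$

*Proof.* Translate so that $\mu$ has mean $0$. Set

$$\ell=(2d/\eta)^2,\qquad B=e^{2+6\ell},\qquad S_m=\{F_m\le\ell\},\qquad R=\{F\le T\},$$

where $T>2$ is chosen below. The sets $S_m$ and $R$ are compact and convex. By Lemma B.4(iii), $\nu_m(S_m)\ge1-\eta$.

*Step 1: the sets $S_m$ stay near $R$.* Let $m\in R$ and $\|v\|_m\le1/2$. By (F2),

$$0\le F(m\pm v)\le T\pm\nabla F(m)\cdot v+1.\tag{1}$$

So one of the points $m\pm v$ has $F\le2T$. That point lies in $2R$, because $F$ is convex and $F(0)=0$. Hence $v\in2(R-R)$.

Lemma B.5(i) gives $\|x-m\|_m\le B$ for $x\in S_m$. Therefore $S_m\subset5B(R-R)$. By (F4), the set $V=\pi(5B(R-R))$ satisfies

$$\pi S_m\subset V,\qquad|V|\le(40B)^{d-1}|\pi(R/2)|.\tag{2}$$

Inequality (1) also gives $|\nabla F(m)\cdot v|\le2T$. Thus, for $x\in S_m$,

$$\log\frac{d\nu_m}{d\mu}(x)\le F(x)\le T+4BT+\ell\le6BT.\tag{3}$$

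*Step 2: for some $m$, few fibers carry two labels.* The *fiber* of $S_m$ over $u$ is the segment $S_m\cap\pi^{-1}(u)$. Let $U_m$ be the set of $u$ for which two labels in $\mathcal Y$ each occupy positive length in this fiber. By Fubini's theorem, the condition $u\in U_m$ is jointly measurable in $(m,u)$.

Fix $u$. The labeled points of the line $\pi^{-1}(u)$ form at most $D+1$ consecutive monochromatic blocks. Call the supremum of each block but the last a *separator*. If $u\in U_m$, then $S_m$ contains one of these at most $D$ separators.

For any fixed $x$, Lemma B.5(i) gives

$$\int_{\{m:\,x\in S_m\}}(\det\Sigma_m)^{-1/2}\,dm\le CB^{2d}.$$

Indeed, every such $m$ lies in the ellipsoid $\|m-x\|_x\le B$, whose volume is $CB^d(\det\Sigma_x)^{1/2}$. The integrand is at most $B^d(\det\Sigma_x)^{-1/2}$.

By Cramer's rule, the covariance of $\pi\nu_m$ has determinant $\|e\|_m^2\det\Sigma_m$. By (F3), its density is therefore at most $C(\det\Sigma_m)^{-1/2}/\|e\|_m$. Combining these bounds with (2),

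$$
\begin{aligned}
\int_R\|e\|_m\,\pi\nu_m(U_m)\,dm
&\le C\int_V\int_{\{m\in R:\,u\in U_m\}}(\det\Sigma_m)^{-1/2}\,dm\,du\\
&\le CDB^{3d}\,|\pi(R/2)|.
\end{aligned}
$$

On the other hand, Lemma B.5(ii), applied to the vertical lines that meet $R/2$, gives

$$\int_R\|e\|_m\,dm\ge\tfrac12\log(T/2)\,|\pi(R/2)|.$$

Choose $T=2\exp(CDB^{3d}/\eta)$ with $C$ large enough. Then some $m\in R$ has $\pi\nu_m(U_m)\le\eta$. Fix this $m$, and write $\nu=\nu_m$ and $S=S_m$.

*Step 3: the unlabeled part of $S$ has small volume.* Apply an affine map that preserves vertical lines and gives $\nu$ mean zero and identity covariance. Now $S$ lies in the Euclidean ball of radius $B$, and $\nu$ has density at most $C$.

By (F1), the density of $\mu$ at $x$ is $e^{-F(x)}$ times the density of $\nu_x$ at its own mean. For $x\in S$, this is at least $e^{-6BT}/(CB^d)$, by (3), (F3) and Lemma B.5(i).

Set $\tau=\eta/(CDB^d)$ with $C$ large enough. We may take $W\ge CB^de^{6BT}/\tau^2$, since the right side is at most $\exp^{(3)}(CD/\eta^2)$. Then

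$$|S\cap\{f=\bot\}|\le\tau^2,\qquad d\nu/d\mu\le W\ \text{ on }S.$$

*Step 4: the projected labeling.* Put $g(u)=y\in\mathcal Y$ if the fiber of $S$ over $u$ is longer than $(D+2)\tau$ and $f=y$ on it outside a set of length at most $\tau$. At most one $y$ qualifies. If none does, put $g(u)=\bot$.

Suppose that collinear points $u_0,\dots,u_{D+1}$ witness $D+1$ changes of $g$. Join the lowest points of the fibers over $u_0$ and $u_{D+1}$ by a segment. Let $x_j$ be its point over $u_j$. By convexity, all the points $x_j+se$ lie in $S$ for $s$ in an interval longer than $(D+2)\tau$. For each $j$, the values of $s$ in this interval with $f(x_j+se)\ne g(u_j)$ have measure at most $\tau$. So some $s$ gives $f(x_j+se)=g(u_j)$ for every $j$. These points witness $D+1$ changes of $f$, a contradiction. Hence $g$ has crossing number at most $D$.

It remains to compare $f$ with $g\circ\pi$. Up to a null set, $f(x)=g(\pi x)\ne\bot$ holds outside the following sets.

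- The complement of $S$, of $\nu$-mass at most $\eta$.
- The set $\pi^{-1}(U_m)$, of $\nu$-mass at most $\eta$.
- The fibers of length at most $(D+2)\tau$, of total volume at most $(D+2)\tau(2B)^{d-1}$.
- The fibers whose unlabeled part is longer than $\tau$. By Markov's inequality, their total volume is at most $2B\tau$.
- The set $S\cap\{f=\bot\}$, of volume at most $\tau^2$.

By the choice of $\tau$, the last three sets have total $\nu$-mass at most $\eta$. ∎

**Lemma B.4 (Contraction toward the Mean).** *Let $\nu$ be log-concave with mean $0$, density $\varphi$ and Cramér transform $\Phi$. Let $Z\sim\nu$ and $0<s<1$.*

*(i) $\nu(E)\ge(1-2sd)\,\mathbb P((1-s)Z\in E)$ for every Borel set $E$.*

*(ii) $\Phi((1-s)z)\le d\log(1/s)+(1-s)\big(\mathbb E\log\varphi(Z)-\log\varphi(z)\big)$ whenever $\varphi(z)>0$.*

*(iii) $\nu(\Phi>\ell)\le2d/\sqrt\ell$ for $\ell\ge2d$.*

*Proof.* (i) By (F3), $\varphi((1-s)z)\ge\varphi(z)^{1-s}\varphi(0)^s\ge e^{-sd}\varphi(z)$. The density of $(1-s)Z$ at the point $(1-s)z$ is $(1-s)^{-d}\varphi(z)$. Finally, $(1-s)^de^{-sd}\ge1-2sd$.

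(ii) Substitute $x=(1-s)z+sx'$ and use log-concavity:

$$\int e^{\theta\cdot x}\varphi(x)\,dx\ge s^de^{(1-s)\theta\cdot z}\varphi(z)^{1-s}\,\mathbb E\big[e^{s\theta\cdot Z}\varphi(Z)^{s-1}\big].$$

By Jensen's inequality, the expectation is at least $\exp((s-1)\mathbb E\log\varphi(Z))$. Take logarithms, rearrange, and take the supremum over $\theta$.

(iii) By (ii), $\mathbb E\,\Phi((1-s)Z)\le d\log(1/s)$. Take $s=1/\ell$. Markov's inequality and (i) give $\nu(\Phi>\ell)\le d(2+\log\ell)/\ell\le2d/\sqrt\ell$. ∎

**Lemma B.5 (Geometry of Sublevel Sets).**

*(i) Suppose $F_m(x)\le\ell$, and let $B=e^{2+6\ell}$. Then the norms $\|\cdot\|_x$ and $\|\cdot\|_m$ agree within a factor $B$, and $x-m$ has norm at most $B$ in both.*

*(ii) Suppose $F(0)=0$, and let $R=\{F\le T\}$. If a line meets $R/2$, its intersection with $R$ has $F$-length at least $\frac12\log(T/2)$.*

*Proof.* (i) Assume $x\ne m$, and put $a(s)=\|x-m\|_{m+s(x-m)}$ for $s\in[0,1]$. By (F2), $|a'|\le a^2$, so $1/a$ is $1$-Lipschitz. Taylor's formula gives $\int_0^1(1-s)a(s)^2ds=F_m(x)\le\ell$.

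Let $r=1/a(1)$. Where $1-s\le r/2$ we have $a\le2/r$, so this range contributes at most $1$ to $\int a$. Elsewhere $1/a\le r+1-s\le3(1-s)$, so $a\le3(1-s)a^2$. The segment therefore has $F$-length $L\le1+3\ell$.

By (F2), the two norms agree within $e^L\le B$. Also $a(s)\ge e^{-L}\max(a(0),a(1))$ for all $s$. Integrating gives $\max(a(0),a(1))\le Le^L\le B$.

(ii) By convexity, $F\le T/2$ on $R/2$. Let $\psi(s)$ be the restriction of $F$ to the line, from its minimizer $s=0$ to a point where $F=T$. Put $a=\sqrt{\psi''}$ and $L=\int a$. By (F2),

$$\psi'(s)=\int_0^sa(t)^2\,dt\le Le^La(s).$$

Integrating gives $T/2\le L^2e^L\le e^{2L}$. ∎

### B.2 Guarantee for the Algorithm

**Proof of Corollary 3.3.** Extend the pool to an infinite i.i.d. stream. Let $K_i$ be the remaining region before round $i$. That round reads the stream until it has found $n$ points of $K_i$. The points it skips are labeled by earlier rules. Given the past, the batch is i.i.d. from $P(\cdot\mid K_i)$. Algorithm 1 is this process truncated after $N$ points. If $P(K_i)=0$, almost surely no further point is queried.

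Half-spaces have VC dimension $d+1$. The class of sets $H\cap\{f=y\}$ has VC dimension at most $d+1$, because a set it shatters must be monochromatic. Let $\alpha=\epsilon p/16$. By uniform convergence, with probability at least $1-\delta/3$, each of the first $k$ batches estimates the masses of all sets $H$ and $H\cap\{f\ne y\}$ within $\alpha$.

Fix a round on this event. Some rule has coverage $q\ge p$ and error at most $\epsilon/4$. Its empirical coverage is at least $15q/16$, and its empirical mistake mass is at most $5\epsilon q/16$. It is therefore eligible in step 2.

So the chosen rule has empirical coverage $\hat q\ge15p/16$, and $\alpha\le\epsilon\hat q/15$. Its true coverage is at least $14\hat q/15\ge p/2$. Its true mistake mass is at most $17\epsilon\hat q/30$. This proves part 2.

It follows that $P(K_{k+1})\le(1-p/2)^k\le\delta/(3N)$. Except with probability $\delta/3$, none of the next $N$ points of the stream lies in $K_{k+1}$. This proves part 1.

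For part 3, define

$$\xi_j=\mathbf 1(\text{point $j$ gets a wrong machine label})-\epsilon\,\mathbf 1(\text{point $j$ gets a machine label})$$

if all rules found before point $j$ have error at most $\epsilon$. Otherwise set $\xi_j=0$. Each $\xi_j$ lies in $[-\epsilon,1-\epsilon]$ and has nonpositive conditional mean. By the Azuma–Hoeffding inequality, $\sum_{j\le N}\xi_j\le\sqrt{N\log(3/\delta)/2}$ except with probability $\delta/3$. ∎

### B.3 Piecewise Convex Labelings with Uniform Distribution

Every conditional distribution in the definition of $p_0$ is now uniform on a convex body. Call it $\mu$, call the body $K$, and translate so that its centroid is $0$.

Let $\mathcal K=\{t(x,1):t\ge0,\ x\in K\}$. Write $a\preceq b$ if $b-a\in\mathcal K$. For $a$ in the interior of $\mathcal K$, define

$$\mathcal B(a,A)=\{b:\ a/A\preceq b\preceq Aa\}.$$

If $a'\in\mathcal B(a,A)$, then $\mathcal B(a',A')\subset\mathcal B(a,AA')$.

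**Proof of Theorem 3.4.** Replace each of the $J$ convex sets $E$ by the convex cone $\{t(x,1):t>0,\ x\in E\}$. Put $A=8d/\epsilon$ and $A_0=A^{5^J}$.

Start from $\mathcal B((0,1),A_0)$. Apply Lemma B.6 once for each cone, taking a fifth root of the radius each time. We obtain a ball $\mathcal B(a,A)\subset\mathcal B((0,1),A_0)$ that lies inside or outside each cone.

Write $a=t(x,1)$. Cones are invariant under scaling, so $f$ is constant on

$$G=\{z:\ (z,1)\in\mathcal B((x,1),A)\}.$$

We first bound the density of the tilt $\nu_x$. We have $t\le A_0$ and $(0,1)\preceq A_0a$. Hence $(0,1)\preceq A_0^2(x,1)$, which says that $x\in(1-A_0^{-2})K$. The density of $\mu$ is constant on $K$, so Lemma B.4(ii) gives $F(x)\le2d\log A_0$. By (F1) and (F3),

$$d\nu_x/d\mu\le e^{d+F(x)}\le(eA_0^2)^d\quad\text{on }K.$$

Next we show that $\nu_x(G)\ge1-\epsilon/2$. A point $z$ lies in $G$ if and only if

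$$z\in\frac xA+\Big(1-\frac1A\Big)K\qquad\text{and}\qquad x+\frac{x-z}{A-1}\in K.$$

By Lemma B.4(i), centered at $x$, the first condition fails with probability at most $2d/A=\epsilon/4$. By (F2), the second holds whenever $\|z-x\|_x\le(A-1)/2$. Since $\mathbb E\|z-x\|_x^2=d$, it fails with probability at most $4d/(A-1)^2\le\epsilon/4$.

Lemma B.1 now gives $p(\mu,f,\epsilon)\ge\frac14(eA_0^2)^{-d}\ge A_0^{-3d}$. ∎

**Lemma B.6 (Avoiding One Convex Boundary).** *Let $\mathcal E$ be a convex cone, let $a$ be interior to $\mathcal K$, and let $A\ge2$. Some ball $\mathcal B(a',A)\subset\mathcal B(a,A^5)$ is contained in $\mathcal E$ or disjoint from it.*

*Proof.* If $\mathcal E$ is empty or contains $\mathcal B(a,A)$, take $a'=a$. Otherwise pick $z\in\mathcal B(a,A)\setminus\mathcal E$. By separation, there is a nonzero linear functional $h$ with $h\le0$ on $\mathcal E$ and $h(z)\ge0$.

Let $b$ maximize $h$ on the compact set $\{b:0\preceq b\preceq z\}$, and put $\gamma=h(b)$. The point $z/2$ is interior to this set, so $\gamma>0$. Let $s=1/(2A^2)$ and $a'=b+sz$. Then $sz\preceq a'\preceq(1+s)z$. Consequently

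$$\mathcal B(a',A)\subset\mathcal B(a,2A^4)\subset\mathcal B(a,A^5).$$

Every point of $\mathcal B(a',A)$ has the form $a'/A+v$ with $0\preceq v\preceq Aa'$. Then $0\preceq a'-v/A\preceq(1+s)z$, so $h(a')-h(v)/A\le(1+s)\gamma$. Since $h(a')\ge\gamma$, this gives $h(v)\ge-As\gamma$. Therefore

$$h(a'/A+v)\ge\gamma(1/A-As)>0,$$

and $\mathcal B(a',A)$ misses $\mathcal E$. ∎

### B.4 Upper Bounds on Coverage

**Proof of Proposition 4.1.** (a) Reflections in the axes and the exchange of coordinates preserve the two classes or swap them, up to null sets. So we may take $H=\{x_1+bx_2\ge t\}$ with $0\le b\le1$.

Suppose $t\ge0$. Then $H\subset\{\|x\|_1\ge t\}$, a set of mass $(1+t)e^{-t}$. Also, $H$ contains the sets $\{x_1>t,\ x_2>0\}$ and $\{x_2<0,\ x_1>t+|x_2|\}$. They have different labels, and their masses are $e^{-t}/4$ and $e^{-t}/8$. So the error is at least $1/(8(1+t))$, which forces $t\ge\frac1{8\epsilon}-1$.

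If $t<0$ or $H=\mathbb R^2$, each label has mass at least $1/8$ in $H$. The error then exceeds $\epsilon$.

(b) Under $P_L$, let the angle be uniform, and let the logarithm of the radius be independent and uniform on $[-L,0]$. Let $r\ge0$ be the distance from the origin to $H$.

On a centered circle of radius at least $4r$, the set $H$ contains an arc of angle $2\arccos(1/4)>150^\circ$. Each label occupies at least $60^\circ$ of this arc. Circles of radius below $r$ miss $H$. Radii in $[r,4r]$ have probability at most $3/(2L)$.

So each label has mass at least $\frac16\big(P_L(H)-\frac3{2L}\big)$ in $H$. If $P_L(H)\ge3/L$, the error is at least $1/12$. ∎

**Proof of Proposition 4.2.** (a) Use the interval $[-1,1]$ and let $q=5\epsilon\le1/2$. Label $x$ by the parity of the number of intervals $[-1+q^j,1-q^j]$, $1\le j\le J$, that contain it.

A rule covers an end interval of some length $s$. We describe its points by their distance from that end. Suppose $q^j\le s\le q^{j-1}$ with $1\le j\le J-1$. One label occupies $(q^{j+1},q^j)$, whose length is at least $qs/2$. The other occupies $(q^{j+2},q^{j+1})\cup(q^j,s)$, whose length is also at least $qs/2$. If $s>1$, each label has length at least $q/2$, by the case $s=1$. So every rule with $s\ge q^{J-1}$ has error at least $q/4>\epsilon$.

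(b) Take the rectangles of Lemma B.7, and reflect them into all four corners of $[0,1]^2$. Give them label $1$, and give all other points label $0$. A line meets at most eight rectangles, so the crossing number is at most $16$. Each label occupies at least a fraction $r^2$ of each box $Q_{ij}$.

By symmetry, take $H=\{ax_1+bx_2\le t\}$ with $a,b\ge0$ and $t>0$. Put $u=\min(1,t/a)$ and $v=\min(1,t/b)$. Then

$$[0,u/2]\times[0,v/2]\ \subset\ H\cap[0,1]^2\ \subset\ [0,u]\times[0,v].$$

Suppose the coverage is at least $2^{2-L}$. Then $u,v\ge2^{2-L}$, so there are $i,j\in\{1,\dots,L\}$ with $u/4<2^{-i}\le u/2$ and $v/4<2^{-j}\le v/2$. The box $Q_{ij}$ lies in $H$ and has area at least $uv/64$. The error is thus at least $r^2/64$. This exceeds $\epsilon$ for $L=\lfloor c\,\epsilon^{-1/24}\rfloor$ with $c$ small.

(c) Give label $1$ to the points $s(1,\xi,\zeta)$ with $s>0$ and $(\xi,\zeta)$ in a rectangle of Lemma B.7. Do the same for their images under the $24$ maps generated by sign changes and cyclic permutations of the coordinates. These copies lie in disjoint cones. Give all other points label $0$.

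Central projection maps lines into lines. So a line meets at most two of the convex cones over rectangles in each copy. The crossing number is therefore at most $96$.

By symmetry, take $H=\{x_1+ax_2+bx_3\ge t\}$ with $a,b\in[0,1]$. For $t\ge1$, put $u=\min(t,\frac1{1-a})$ and $v=\min(t,\frac1{1-b})$. The variables $|x_i|$ are independent standard exponentials. Splitting according to whether $|x_2|+|x_3|\le2t$ gives

$$P(H)\le e^{-t}\int_0^{2t}\!\!\int_0^{2t}e^{-(1-a)y-(1-b)z}\,dy\,dz+(1+2t)e^{-2t}\le6uv\,e^{-t}.\tag{4}$$

Suppose $1\le t\le2^{L-2}$. Choose $i,j\in\{1,\dots,L\}$ with $\frac u{4t}<2^{-i}\le\frac u{2t}$ and $\frac v{4t}<2^{-j}\le\frac v{2t}$. For $(\xi,\zeta)\in Q_{ij}$, the ray $s(1,\xi,\zeta)$ enters $H$ at some $s_0\in[t/2,t]$. The $\ell_1$-norm of the entry point is

$$t+s_0\big((1-a)\xi+(1-b)\zeta\big)\le t+1.$$

The coordinates $(s,\xi,\zeta)$ have Jacobian $s^2$. So $H$ carries mass at least $ct^2e^{-t}$ per unit area of $Q_{ij}$. Each label occupies area at least $r^2uv/(64t^2)$ in $Q_{ij}$, and hence has mass at least $cr^2uv\,e^{-t}$ in $H$. By (4), the error is at least $cr^2$.

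If $t<1$ or $H=\mathbb R^3$, then $H$ contains a half-space with $t=1$. Each label again has mass at least $cr^2$.

Take $L=\lfloor c\,\epsilon^{-1/24}\rfloor$ with $c$ small. Every rule with error at most $\epsilon$ then has $t>2^{L-2}$. By (4), its coverage is at most $6t^2e^{-t}$, which gives the claim. ∎

**Lemma B.7 (Rectangles in General Position).** *Let $Q_{ij}=(2^{-i-1},2^{-i})\times(2^{-j-1},2^{-j})$ for $1\le i,j\le L$. Let $r=cL^{-12}$, where $c<1/2$ is a small absolute constant. One can place in each $Q_{ij}$ a copy of it scaled by $r$, so that no line meets three of the copies.*

*Proof.* Identify each box affinely with $(0,1)^2$. Choose the centers of the copies independently and uniformly in $[1/4,3/4]^2$.

Fix three boxes. The determinant that tests whether three points, one from each box, are collinear is a nonzero polynomial $\Delta$ of degree two in the six normalized coordinates. Scale it so that its largest coefficient has absolute value one. Its gradient on $[0,1]^6$ is then bounded above by an absolute constant. Its $L^2$-norm on $[1/4,3/4]^6$ is bounded below by one.

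If a line meets the three copies, then $|\Delta|\le Cr$ at their centers. For a quadratic polynomial under a log-concave distribution, $\mathbb P(|\Delta|\le\lambda\|\Delta\|_2)\le C\sqrt\lambda$ (Carbery and Wright, 2001). Since $\|\Delta\|_2$ is at least an absolute constant, this event has probability at most $C\sqrt r$. There are at most $L^6$ triples, and $CL^6\sqrt r<1$ when $c$ is small. ∎
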